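# Boosting: How Many Passes Does the HP Filter Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the best accuracy available from $m$ passes of a fixed HP filter when the series are recombined linearly with arbitrary weights, even weights that depend on the true trend. The data are $n$ observations of a Gaussian integrated trend with drift and breaks, plus an independent stationary Gaussian cycle. With smoothing parameter $\lambda=\mu n^4$, $m\to\infty$ and $m=o(n^{2/3})$, the least mean squared error of a combination of filter outputs is asymptotic to $0.189\ldots\times\Omega\,n\,m^{-3/2}$. Here $\Omega$ is the long run variance plus the sum of squared break sizes. The constant does not depend on $\mu$, and regressing the data on the boosting path attains it. For every $\lambda\to\infty$, the order $\min(\sqrt\lambda,n^{2/3})$ in the number of passes separates no gain over the raw data from attainment of the Wiener–Kolmogorov error. For $\lambda/n^{4/3}\to\infty$ we find the exact limiting error at this threshold. In the local level model it implies that about $0.805\,\{n^2\log(1/\varepsilon)\}^{1/3}$ passes are necessary and sufficient for excess error $\varepsilon$, as $n\to\infty$ and then $\varepsilon\to0$.

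> *CG can be viewed as an "ultimate" iterative first order algorithm for quadratic objectives.* Velikanov and Yarotsky (2024), on conjugate gradients

## 1 Introduction

Much applied macroeconomics begins by splitting a series $x=(x_1,\dots,x_n)'$ into a trend $f$ and a cycle $c$. The filter of Hodrick and Prescott (1997) estimates the trend by
$$Sx=\arg\min_g\{\|x-g\|^2+\lambda\|D'g\|^2\},\qquad S=(I_n+\lambda DD')^{-1},$$
where $D'$ is the $(n-2)\times n$ second difference matrix. Convention usually fixes $\lambda$. Phillips and Jin (2021) argued that the conventional value behaves like $\lambda=\mu n^4$ in typical samples, and that the filter then leaves part of a stochastic trend in the cycle.

Phillips and Shi (2021, hereafter PS) keep $\lambda$ and filter the residual repeatedly. After $m$ passes their boosted HP (bHP) trend is $\hat f^{(m)}=\{I_n-(I_n-S)^m\}x$. They show that, as $m\to\infty$, it recovers integrated trends, polynomial drifts and breaks on the scale $\sqrt n$. They also note that shrinking each step leaves this theory unchanged.

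These results leave open how well the passes are used. In the model studied below, the mean squared error of the bHP trend is of order $nm^{-1/4}$, and so diverges when $m=o(n^4)$. How much of this is due to the algorithm, and how much is unavoidable once the weak learner $S$ is fixed?

We answer this question for the trends considered by PS, with Gaussian innovations and an independent stationary Gaussian cycle. The competitors are all procedures that apply $S$ at most $m$ times and otherwise form linear combinations. For $\lambda=\mu n^4$ there are three findings.

First, for $m\to\infty$ with $m=o(n^{2/3})$, the best combination of filter outputs has error of order $nm^{-3/2}$. We obtain the exact constant, which involves the lemniscate integral. An ordinary regression attains it, and knowledge of the true trend cannot lower it.

Second, no procedure with $o(n^{2/3})$ passes estimates the trend asymptotically better than the unfiltered data. With $m/n^{2/3}\to\infty$ passes, suitable weights attain the Wiener–Kolmogorov error.

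Third, when $m\sim\tau n^{2/3}$, the best error is that of the best gain function in a Paley–Wiener space of type proportional to $\tau^3$. In the local level model this determines, to leading order, the number of passes required for a given accuracy.

The resource we count is the number of calls to one fixed filter, in exact arithmetic. The bounds do not restrict an investigator who changes $\lambda$ between passes or fits a state space model.

We end the introduction with the related literature. Boosting of linear smoothers goes back to Bühlmann and Yu (2003), and Lutz and Bühlmann (2006) brought conjugate directions into boosting. Consistency of the bHP filter was extended to further trends by Mei, Phillips and Shi (2024) and Biswas, Sabzikar and Phillips (2022). Hall and Thomson (2022) study its transfer function.

The closest work is on conjugate gradients. Suppose an operator has eigenvalues $O(k^{-\nu})$ and the target puts spectral mass $O(s^\zeta)$ on $(0,s]$. The loss after $m$ steps is then $O(m^{-(2+\nu)\zeta})$; see Nemirovskii and Polyak (1984), Hanke (1996) and Velikanov and Yarotsky (2024). Our problem corresponds to $\nu=4$ and $\zeta=1/4$, so the exponent $3/2$ is to be expected as an upper bound. Hanke obtained lower bounds for $\nu=1,2$ from explicit orthogonal polynomials. Velikanov and Yarotsky obtained them for general $\nu$ from an operator and target built for the purpose. Here the operator is prescribed, the target is random and observed with noise, and the dimension is finite. To our knowledge the lower bound, its constant, and the threshold theory are new.

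Constrained equilibrium measures (Rakhmanov, 1996) were applied to conjugate gradients by Beckermann and Kuijlaars (2001). That theory measures exponential decay and cannot by itself detect a polynomial rate. We combine it with a normal families argument in the spirit of Lubinsky (2008), carried out at the point where the eigenvalues accumulate.

Section 2 defines the procedures and states the results. Section 3 concludes. All proofs are in Appendix A.

## 2 Boosting with Arbitrary Weights

### 2.1 The Boosting Algorithms

Suppose each pass applies $S$ to a linear combination of the data and earlier outputs. The scalar weights may be chosen in any way. By induction, the first $m$ outputs lie in
$$\mathcal K_m=\operatorname{span}\{Sx,\dots,S^mx\}=\operatorname{span}\{\hat f^{(1)},\dots,\hat f^{(m)}\}.$$
This space contains the bHP trend, its shrinkage version, and the variants with variable steps, line search, momentum or averaging. If the raw data may also enter the final estimate, the estimate lies in $\mathcal K_m^+=\operatorname{span}\{x,Sx,\dots,S^mx\}$. Define
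$$\mathbb M_n(\hat f)=n^{-1}\|\hat f-f\|^2,\qquad \mathbb M_{n,m}=\min_{\hat f\in\mathcal K_m}\mathbb M_n(\hat f),\qquad \mathbb M^+_{n,m}=\min_{\hat f\in\mathcal K^+_m}\mathbb M_n(\hat f).$$
The minima are taken separately for each realization. They therefore bound every rule for choosing weights, and every stopping rule that uses at most $m$ passes.

One feasible member of $\mathcal K_m$ is the fitted value $\tilde f^{(m)}$ from the least squares regression of $x$ on $\hat f^{(1)},\dots,\hat f^{(m)}$. In numerical analysis this is the minimal residual method.

### 2.2 Asymptotic Theory

**Assumption 1.** The data are $x_t=f_t+c_t$ with $f_t=g_n(t)+z_t$ and $z_0=0$.

(a) $(\Delta z_t)$ and $(c_t)$ are independent, centered, stationary Gaussian sequences. Their spectral densities $s_z$ and $s_c$ are continuous, and $s_z>0$ on $[0,\pi]$. Densities are normalized so that the variance is $\pi^{-1}\int_0^\pi s$.

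(b) The drift is nonrandom, with
$$\Delta g_n(t)=e_{n,t}+\sqrt n\sum_{j=1}^J\delta_{n,j}\mathbf 1\{t=\lfloor nr_j\rfloor\}.$$
Here $\sum_te_{n,t}^2=O(1)$, $\delta_{n,j}\to\delta_j$, and $r_1,\dots,r_J\in(0,1)$ are distinct.

Part (b) covers the polynomial and broken polynomial drifts in Theorems 2 and 3 of PS. Write
$$\delta^2=\sum_j\delta_j^2,\qquad\Omega=s_z(0)+\delta^2,\qquad\gamma_0=\operatorname{var}(c_t),\qquad\Lambda=\int_0^1\frac{dv}{\sqrt{1-v^4}}=1.31102\ldots$$
As a benchmark, if $\lambda=\mu n^4$, $m\to\infty$ and $m/n^4\to0$, the bHP filter satisfies
$$\mathbb M_n(\hat f^{(m)})=\frac{\Gamma(5/4)}{\pi}\,\Omega\,n\Big(\frac{\mu}{2m}\Big)^{1/4}\{1+o_p(1)\}.\tag{1}$$
The first theorem shows exactly how far this can be improved.

**Theorem 1.** *Let Assumption 1 hold. Suppose $m\to\infty$, $m/n^{2/3}\to0$ and $\lambda m^4/n^4\to\infty$. Then*
$$\frac{m^{3/2}}{n}\,\mathbb M_{n,m}\to_p C_*\Omega,\qquad C_*=\Lambda^2\sqrt{\frac{3}{8\pi^3}}=0.1890\ldots$$
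*The same limit holds with $\mathbb M_n(\tilde f^{(m)})$ in place of $\mathbb M_{n,m}$.*

**Remarks**

**(i)** The condition on $\lambda$ holds for $\lambda=\mu n^4$. Halving the error in (1) takes sixteen times as many passes. The regression needs $2^{2/3}\approx1.59$ times as many.

**(ii)** PS report from simulations that boosting is insensitive to $\lambda$. With optimal weights the insensitivity is exact to first order, since $\lambda$ does not appear in the limit.

**(iii)** The mechanism is as follows. The residual is a polynomial in $S$ applied to $x$. A nearly optimal polynomial spends a fraction $1/\Lambda\approx0.763$ of its roots on annihilating the leading eigenvectors of $S$ one at a time. The remaining roots then act on a much shorter spectral interval, and suppress about $m^{3/2}$ further components.

The errors in Theorem 1 are negligible on the scale used by PS, but they still exceed the error $\gamma_0+o_p(1)$ of the raw data. We next ask when boosting begins to separate trend from cycle. Put
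$$y(\theta)=\frac1{4\sin^2(\theta/2)},\qquad s_f(\theta)=\{s_z(\theta)+\delta^2\}\,y(\theta).$$
For a filter whose cycle has gain $F(y(\theta))$, define the error
$$R(F)=\frac1\pi\int_0^\pi\big[F(y)^2s_f+\{1-F(y)\}^2s_c\big]\,d\theta .$$
With $W=s_c/(s_f+s_c)$, regarded as a function of $y\ge1/4$, completing the square gives
$$R(F)=R_W+\frac1\pi\int_0^\pi(F-W)^2(s_f+s_c)\,d\theta,\qquad R_W=\frac1\pi\int_0^\pi\frac{s_fs_c}{s_f+s_c}\,d\theta.\tag{2}$$
Thus $R_W$ is the Wiener–Kolmogorov error, with breaks entering as extra variance in the trend increments. It is strictly below $\gamma_0$ whenever $\gamma_0>0$.

**Theorem 2.** *Let Assumption 1 hold, let $\lambda\to\infty$, and put $m_*=\min(\sqrt\lambda,n^{2/3})$.*

*(a) If $m/m_*\to0$, then $\mathbb M^+_{n,m}\to_p\gamma_0$.*

*(b) If $m/m_*\to\infty$, then some combination $\hat f$ of $Sx,\dots,S^mx$ with nonrandom weights satisfies $\mathbb M_n(\hat f)\to_pR_W$.*

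The weights in (b) depend on $s_f$ and $s_c$. To describe the transition between (a) and (b), let
$$\mathcal E_\sigma=\Big\{F(u)=\int_0^\sigma\varphi(t)\cos(tu)\,dt:\ \varphi\in L^2[0,\sigma]\text{ real}\Big\}.$$
By the Paley–Wiener theorem, these are the even real entire functions of exponential type at most $\sigma$ that are square integrable on the line.

**Theorem 3.** *Let Assumption 1 hold. Suppose $m/n^{2/3}\to\tau\in(0,\infty)$ and $\lambda/n^{4/3}\to\infty$. Put $\sigma=2\pi^2\tau^3/(3\Lambda^2)$. Then*
$$\mathbb M^+_{n,m}\to_pR^+(\sigma):=\inf_{F\in\mathcal E_\sigma}R(F),\qquad\mathbb M_{n,m}\to_p\inf_{F\in\mathcal E_\sigma,\ F(0)=1}R(F).$$
*Both limits are attained with nonrandom weights.*

### 2.3 Stopping Time

In the local level model, Theorem 3 gives the earliest point at which any boosting procedure can stop with a prescribed accuracy. Let $m_n(\varepsilon)$ be the least $m$ for which $\Pr(\mathbb M^+_{n,m}\le R_W+\varepsilon)\ge1/2$.

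**Theorem 4.** *Let Assumption 1 hold with $s_z$ and $s_c$ positive constants. There is $C<\infty$ such that, for all $\sigma\ge1$,*
$$C^{-1}\sigma^{-3}e^{-\sigma/2}\le R^+(\sigma)-R_W\le\frac{\gamma_0-R_W}{\cosh^2(\sigma/4)}.\tag{3}$$
*If $\lambda/n^{4/3}\to\infty$, then the lower and upper limits as $n\to\infty$ of*
$$\frac{m_n(\varepsilon)}{\{n^2\log(1/\varepsilon)\}^{1/3}}$$
*both tend to $(3\Lambda^2/\pi^2)^{1/3}=0.805\ldots$ as $\varepsilon\to0$.*

In this model, therefore, no fixed multiple of $n^{2/3}$ passes gives full efficiency when $\lambda/n^{4/3}\to\infty$. By Theorem 2(b), any such multiple does when $\lambda\to\infty$ and $\lambda=o(n^{4/3})$. Hence the exponent $4/3$ in Theorem 3 cannot be lowered.

## 3 Conclusion

Under Assumption 1 and $\lambda=\mu n^4$, the error of the bHP filter decays like $m^{-1/4}$. Regression on the boosting path improves this to $m^{-3/2}$ for $m=o(n^{2/3})$, and no combination of filter outputs has a smaller constant. The number of passes needed to improve on the raw data can be reduced to order $n^{2/3}$, and no further.

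The results are asymptotic, and we have not studied finite samples or rounding error. Two questions remain open: a data-driven choice of weights attaining Theorem 3, and the exact limit when $\lambda$ is of order $n^{4/3}$.

## Appendix A: Proofs

Throughout, $C$ denotes a constant independent of $n$, $\operatorname{sinc}u=(\sin u)/u$, and $\ell(\theta)=1/y(\theta)$. Let $E'$ be the $(n-1)\times n$ first difference matrix. Let $A=DD'$ have orthonormal eigenvectors $v_0,\dots,v_{n-1}$ and eigenvalues $0=a_0=a_1<a_2\le\dots\le a_{n-1}$.

For a bandwidth $h>0$ define the *nodes* $u_k$, and their counterparts $\tilde u_k$ free of $\lambda$, by
$$u_k=h^{-2}(a_k+1/\lambda)^{-1/2}\quad(k\ge0),\qquad\tilde u_k=h^{-2}a_k^{-1/2}\quad(k\ge2).$$
The eigenvalues of $S$ are $u_k^2/u_0^2$, and
$$1-u_k^2/u_0^2=u_k^2/\tilde u_k^2.\tag{A1}$$
The elements of $\mathcal K_m^+$ are therefore $x-\sum_kP(u_k)(v_k'x)v_k$, with $P$ an even real polynomial of degree at most $2m$. Requiring $P(0)=1$ gives $\mathcal K_m$. The error $\mathbb M_n$ of such an element is $h\mathcal L_n(P)$, where
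$$\mathcal L_n(P)=\frac1{nh}\sum_k\{P(u_k)v_k'x-v_k'c\}^2.$$
With $P=P(u_k)$, the $k$th summand equals
$$P(P-1)(v_k'x)^2+P(v_k'f)^2+(1-P)(v_k'c)^2.\tag{A2}$$

We use two scalings.

- **Case I:** the conditions of Theorem 1 or Theorem 3 hold, and $h=n/(\pi m^{3/2})$.
- **Case II:** $\lambda\to\infty$ and $h=1$.

Put $\bar m=\{n/(\pi h)\}^{2/3}$ and $N=\min(u_0,\bar m)$. In Case I, $u_0/m=\pi^2\sqrt\lambda\,m^2/n^2\to\infty$, so $N=m$ for large $n$. In Case II, $N$ is of the same order as $m_*$. In both cases $u_0\to\infty$. By (A1), $u_k-\tilde u_k\to0$ uniformly over bounded $\tilde u_k$.

### A.1 The spectrum and the data

**Lemma 1.** *For $2\le k\le n-1$:*

*(a) $a_k=\ell(\theta_k)^2$ with $(k-\frac23)\pi/n<\theta_k<k\pi/n$;*

*(b) $\operatorname{var}(v_k'x)\ge\frac16(\min s_z)\,a_k^{-1/2}$.*

*Proof.* (a) The nonzero $a_k$ are the eigenvalues of $D'D$, the Toeplitz matrix of order $n-2$ with symbol $\ell^2$. Let $\omega(\theta)=2\operatorname{arcsinh}\sin(\theta/2)$. By Barrera and Grudsky (2017) and Barrera et al. (2018, Proposition 5.2), $a_k=\ell(\theta_k)^2$, where $\theta_k\in((k-1)\pi/n,k\pi/n)$ solves
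$$\tan\frac{k\pi-n\theta}2=\omega'(\theta)\Big\{\tanh\frac{n\omega(\theta)}2\Big\}^{(-1)^k}.$$
We have $0<\omega'<1$, and concavity gives $\omega(\theta)\ge\theta/2$. The right side is thus at most $\coth(\pi/4)<\sqrt3$, so $(k\pi-n\theta_k)/2<\pi/3$.

(b) If a vector $b$ has two adjacent entries with nonpositive product, telescoping $b_t^2$ from that pair to both ends gives
$$b_{\rm first}^2+b_{\rm last}^2\le2\|b\|\,\|\Delta b\|.$$
The vector $v=v_k$ is orthogonal to constants and to the linear trend. Hence this inequality applies both to $v$ and to $d=E'v$. Since $\|\Delta d\|=a_k^{1/2}$, summation by parts yields
$$\|d\|^2\le a_k^{1/2}+|v_{\rm first}d_{\rm first}|+|v_{\rm last}d_{\rm last}|\le a_k^{1/2}+2\|d\|a_k^{1/4}.$$
So $\|d\|^2\le(1+\sqrt2)^2a_k^{1/2}\le6a_k^{1/2}$. Write $v=Eb$. Then $1=b'd\le\|b\|\|d\|$, and
$$\operatorname{var}(v'x)\ge\operatorname{var}(b'\Delta z)\ge(\min s_z)\|b\|^2.\qquad\square$$

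For $\xi\in\{f,c,x\}$, let $\nu_{n,\xi}$ put mass $(v_k'\xi)^2/(nh)$ at $\tilde u_k$ for each $k\ge2$. Define limit measures as follows.

- If $h\to\infty$, let $d\nu_f=\frac{\Omega}{2\pi}u^{-1/2}du$ and $\nu_c=0$.
- If $h\to h_0\in(0,\infty)$, let $\nu_f$ and $\nu_c$ be the images of $s_f\,d\theta/(\pi h_0)$ and $s_c\,d\theta/(\pi h_0)$ under $\theta\mapsto y(\theta)/h_0^2$.

Put $\nu_x=\nu_f+\nu_c$ and
$$\mathcal L(F)=\int F^2d\nu_f+\int(1-F)^2d\nu_c.$$
Differentiation shows that
$$y\,|d\theta|=\frac{dy}{2\sqrt{y-1/4}}.\tag{A3}$$
So $\nu_f$ is finite on bounded sets and has a density comparable to $u^{-1/2}$ for large $u$. Also $\nu_c$ is finite and $\nu_c\le C\nu_f$. It follows that $\mathcal L$ is continuous on $L^2(\nu_f)$, and that $\|F\|_{L^2(\nu_f)}\le C_\sigma\|\varphi\|_2$ for $F\in\mathcal E_\sigma$.

**Lemma 2.** *Suppose $h/n\to0$ and $h\to h_0\in(0,\infty]$. For each $\xi\in\{f,c,x\}$, the measure $(1+u^2)^{-1}\nu_{n,\xi}$ converges weakly on $[0,\infty)$, in probability, to $(1+u^2)^{-1}\nu_\xi$. Also $\|c\|^2/(nh)\to_p\nu_c([0,\infty))$.*

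*Proof.* The last claim holds because $\operatorname{var}\|c\|^2=O(n)$. For the first, fix $\zeta>0$ and put $l=h^4/\zeta$ and $d=E'\xi$. Then
$$nh\int\frac{d\nu_{n,\xi}}{1+\zeta u^2}=\xi'\{I-(I+lA)^{-1}\}\xi=\min_g\{\|\xi-g\|^2+l\|D'g\|^2\}=d'M_nd$$
for a matrix $M_n\ge0$, since adding a constant to $\xi$ does not change the minimum.

Let $\psi=l\ell/(1+l\ell^2)$. This function is unimodal on $[0,\pi]$ and at most $\min(\sqrt l/2,1/\ell)$. So its variation is at most $\sqrt l$, and its mean $\bar\psi$ is $O(h)$. Let $\Psi$ be the Toeplitz matrix of order $n-1$ with symbol $\psi$, and put $\Gamma=\Psi-M_n$. We need three facts.

*First, $\Gamma\ge0$.* Extend $\xi$ by constants to $\mathbb Z$, and let $g$ be its image under the filter with gain $1/(1+l\ell^2)$. By Parseval's identity, the criterion summed over $\mathbb Z$ equals $d'\Psi d$. Restricting to the sample and minimizing can only lower it.

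*Second, $\operatorname{tr}\Gamma\le3\sqrt l$ for every sample size.* The matrix $(EE')^2-A$ has rank two. Replacing $A$ by $(EE')^2$ replaces $M_n$ by $\tilde M=lE'E\{I+l(E'E)^2\}^{-1}$, whose eigenvalues are $\psi(j\pi/n)$, $1\le j<n$. The difference $\tilde M-M_n$ has rank at most two and eigenvalues at most $\sqrt l/2$. Comparing $\operatorname{tr}\tilde M$ with an integral gives $\operatorname{tr}M_n\ge n\bar\psi-3\sqrt l$.

*Third, $\Gamma_{tt}=O(\sqrt l/n)$ at each break date $t$.* The entry $(M_n)_{tt}$ is the minimized criterion for a unit step at $t$. It does not increase when the sample is cut to a window containing the step. For small fixed $\epsilon$, windows of length $n_1=\lfloor\epsilon n\rfloor$ within the sample can place the step at each of their $n_1-1$ positions. Averaging over these windows, with $l$ unchanged,
$$(M_n)_{tt}\ge\frac{\operatorname{tr}M_{n_1}}{n_1-1}\ge\bar\psi-\frac{3\sqrt l}{n_1-1}.$$

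Now write $d=d_0+e+b$, the sum of its stationary Gaussian part, its drift part and its break part. For $\xi=c$, $e=b=0$. The three facts give $\mathbb E\,d'\Gamma d=O(h^2)=o(nh)$. Also $e'\Psi e=O(h^2)$.

The entries of $\Psi$ at lag $j\ne0$ are $O(\sqrt l/|j|)$. So $b'\Psi b=n\bar\psi\delta^2+o(nh)$ for $\xi\in\{f,x\}$. If $s$ is the spectral density of $d_0$, Fejér's theorem gives
$$\mathbb E\,d_0'\Psi d_0=\frac n\pi\int_0^\pi\psi s\,d\theta+o(nh).$$
The variances of $d_0'\Psi d_0$ and $b'\Psi d_0$ are $O(h^2\cdot nh)=o(n^2h^2)$. Therefore
$$\int\frac{d\nu_{n,\xi}}{1+\zeta u^2}=\frac1{\pi h}\int_0^\pi\frac{s_\xi(\theta)\,d\theta}{1+\zeta y(\theta)^2/h^4}+o_p(1),\qquad s_x:=s_f+s_c.$$
The right side tends to $\int(1+\zeta u^2)^{-1}d\nu_\xi$ by dominated convergence, after substituting $\theta=t/h$ when $h\to\infty$.

By the Stone–Weierstrass theorem and partial fractions, the functions $(1+u^2)/(1+\zeta u^2)$, $\zeta>0$, span a dense subspace of $C[0,\infty]$. The limit measure has no mass at infinity, so the lemma follows. $\square$

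The lower bound needs the *weights* $p_k=(v_k'x)^2/(nh)$ to be not too small.

**Lemma 3.** *In Cases I and II there is an integer $j_0\ge1$ with the following property. For each $\epsilon>0$ there is $\eta_0>0$ such that, for large $n$ and with probability at least $1-\epsilon$,*
$$\sum_{k:\,j\le u_k\le j+1}p_k\ge\eta_0j^{-5}\quad\text{for all integers }j_0\le j\le N/4-1,\tag{A4}$$
*and, in Case I,*
$$p_k\ge m^{-6}\quad\text{for all }k\ge2\text{ with }u_k\ge1.\tag{A5}$$

*Proof.* A Gaussian vector $Z$ with total variance $V$ and any mean satisfies $\mathbb Ee^{-s\|Z\|^2}\le(1+2sV)^{-1/2}$. Markov's inequality with $s=1/(2tV)$ gives
$$\Pr(\|Z\|^2\le tV)\le\sqrt{et}.\tag{A6}$$
By Lemma 1(b), $\operatorname{var}(v_k'x)/(nh)\ge C^{-1}u_k\bar m^{-3/2}$.

Take $j_0\ge\sup_nh^{-2}$. For large $n$ we have $u_{n-1}\le j_0$ and $u_2^{-2}\le16\bar m^{-6}+N^{-2}\le2N^{-2}$. So the intervals in (A4) lie in $[u_{n-1},u_2]$.

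The function $u(\theta)=h^{-2}(\ell^2+1/\lambda)^{-1/2}$ satisfies $|u'|\le2hu^{3/2}$, because $\ell'\le2\sqrt\ell$. By Lemma 1(a), the number of nodes in $[j,j+1]$ is at least
$$\tfrac12\{\bar m/(j+1)\}^{3/2}-2\ge\tfrac14\{\bar m/(j+1)\}^{3/2}.$$
The corresponding variables $v_k'x/\sqrt{nh}$ have total variance at least $C^{-1}j^{-1/2}$. By (A6), (A4) fails with probability at most $C\sqrt{\eta_0}\sum_jj^{-9/4}$.

In Case I there are $O(m^{3/2})$ nodes with $u_k\ge1$. Each violates (A5) with probability $O(m^{-9/4})$. $\square$

### A.2 The distribution of roots

In Case I put $w_k=u_k/m$ and $t_k=n\theta_k/(\pi m)$. Then
$$w_k^{-2}=\Big(\frac n{\pi m}\Big)^4\ell\Big(\frac{\pi mt_k}n\Big)^2+\frac{m^2}{u_0^2}.$$
As a function of $t_k$, the right side converges to $t_k^4$ in $C^1$ on compact sets. Lemma 1(a) therefore gives
$$m^{-1}\#\{k:w_k>w\}\to w^{-1/2}\quad(w>0),\tag{A7}$$
and shows that the $w_k$ in any fixed compact subset of $(0,\infty)$ are separated by at least $1/(Cm)$. Their limiting density is $\rho_\infty(t)=\frac12t^{-3/2}$.

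Put
$$\beta=\Lambda^2,\qquad\kappa=\frac2{3\beta}=0.387\ldots$$
Following Buyarov and Rakhmanov (1999), we build root densities as mixtures of arcsine laws. For $0<\alpha\le1$ and $t>0$, let
$$\rho_\alpha(t)=\frac2\pi\int_0^\alpha\frac{\mathbf 1\{t<\beta r^{-2}\}}{\sqrt{\beta^2r^{-4}-t^2}}\,dr=\frac{2\Lambda}{\pi t^{3/2}}\int_0^{\min(1,\alpha\sqrt{t/\beta})}\frac{v^2\,dv}{\sqrt{1-v^4}}.$$
This density is positive, bounded and continuous, and has mass $\alpha$. Euler's identity $\int_0^1v^2(1-v^4)^{-1/2}dv=\pi/(4\Lambda)$ gives
$$\rho_\alpha=\rho_\infty\ \text{on }[\beta/\alpha^2,\infty),\qquad\rho_\alpha<\rho_\infty\ \text{on }(0,\beta/\alpha^2),\qquad\pi\rho_\alpha(0+)=\kappa\alpha^3.\tag{A8}$$
The classical formula for the potential of the arcsine law gives, for complex $w$,
$$G_\alpha(w):=\int_0^\infty\log\Big|1-\frac{w^2}{t^2}\Big|\rho_\alpha(t)\,dt=2\int_0^\alpha\big|\operatorname{Im}\arcsin(wr^2/\beta)\big|\,dr.$$
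Hence $G_\alpha\ge0$ everywhere and $G_\alpha=0$ on $[0,\beta/\alpha^2]$. Bounding the derivative of $\arcsin$ on a disc gives
$$G_1(w)\le\kappa\,|\operatorname{Im}w|\,(1-|w|^2/\beta^2)^{-1/2}\qquad(|w|<\beta).\tag{A9}$$

### A.3 The lower bound

The next lemma is deterministic. In Case I let $\kappa_0=\kappa$. In Case II assume $m/N\to0$ and let $\kappa_0=0$.

**Lemma 4.** *Let weights $p_k\ge0$ satisfy (A4) with a fixed $\eta_0$, and also (A5) in Case I. Let $P_n$ be even real polynomials of degree at most $2m$ with $\sum_{k\ge2}p_kP_n(u_k)^2\le C$. Then a subsequence converges locally uniformly on $\mathbb C$ to an entire function $F$. For every $\eta\in(0,0.02]$,*
$$|F(u)\operatorname{sinc}^3(\eta u)|\le C_\eta e^{(\kappa_0+5\eta)|\operatorname{Im}u|}.\tag{A10}$$

*Proof.* By (A4), each interval $[j,j+1]$ with $j_0\le j\le N/4-1$ contains a point $\xi_j$ with
$$|P_n(\xi_j)|\le Cj^{5/2}.\tag{A11}$$

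**(i) Growth on the scale $N$.** We show that, given $\eta>0$, for all small $\epsilon>0$,
$$\log|P_n(u)|\le(\kappa_0+\eta)|\operatorname{Im}u|+o(N)\quad\text{uniformly for }|u|\le2\epsilon N.\tag{A12}$$

In Case II, put $d=\lfloor N/(10m+10)\rfloor$. Interpolate $P_n$, as a polynomial in $u^2$, at the points $\xi_j$ with $j=\lceil N/8\rceil+id$, $0\le i\le m$. For $|u|\le N$, the $i$th Lagrange polynomial is at most $(16N/d)^m/\{i!(m-i)!\}$ in modulus. Hence $|P_n(u)|\le C^{m+1}N^{5/2}=e^{o(N)}$.

In Case I, fix a small $a>0$. Restrict $\rho_1$ to $[a,1/a]$, and spread the missing mass, which is $O(\sqrt a)$, uniformly over $[\beta/4,\beta/2]$. By (A8), the resulting probability density $\rho^a$ is at most $\rho_\infty$ when $a$ is small. Integrating $\big|\log|w^2-t^2|\big|$ over the three altered pieces gives
$$V^a(w):=\int\log|w^2-t^2|\,\rho^a(t)\,dt=V_0+G_1(w)+O\{\sqrt a\log(1/a)\}\tag{A13}$$
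uniformly for $|w|\le1/a$, where $V_0=2\int\rho_1(t)\log t\,dt$.

Because $\rho^a\le\rho_\infty$, (A7) allows us to select $m+1$ of the $w_k$ in $[a,1/a]$ whose empirical distribution tends to $\rho^a$. To do so, take the required proportion from each cell of a slowly refining partition. Call the selected points $b_0,\dots,b_m$. By (A5), $|P_n(mb_j)|\le Cm^3$. Lagrange's formula is
$$P_n(mw)=\sum_jP_n(mb_j)\prod_{i\ne j}\frac{w^2-b_i^2}{b_j^2-b_i^2}.$$
Truncating the logarithm from below and using weak convergence, we get
$$\frac1m\sum_{i\ne j}\log|w^2-b_i^2|\le V^a(w)+o(1),\qquad\frac1m\sum_{i\ne j}\log|b_j^2-b_i^2|=V^a(b_j)+o(1),$$
uniformly in $j$ and in $|w|\le1$. The second relation uses separation: the terms with $|b_i-b_j|<r$ contribute $O(r\log(1/r))$.

Apply (A13) and $G_1(b_j)\ge0$, and let $a\to0$. This gives $m^{-1}\log|P_n(mw)|\le G_1(w)+o(1)$ uniformly for $|w|\le1$. Now (A9) gives (A12).

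**(ii) Removing the $o(N)$ term.** Fix $\eta\le0.02$, and take $\epsilon\le\eta/2$ so that (A12) holds. Put $\sigma_1=\kappa_0+5\eta<1/2$ and
$$H_n(u)=P_n(u)\,e^{-u^2/N}\operatorname{sinc}^3(\eta u).$$
On the square $|\operatorname{Re}u|,|\operatorname{Im}u|\le\epsilon N$, we have $-\operatorname{Re}(u^2)/N\le-|u|^2/N+\eta|\operatorname{Im}u|$. Therefore
$$\log|H_n(u)|\le\sigma_1|\operatorname{Im}u|-|u|^2/N+o(N).\tag{A14}$$
For large $n$, this gives $|H_n(u)|\le e^{\sigma_1|\operatorname{Im}u|}$ on the boundary of the square.

Let $K_n$ be the larger of $1$ and $\max_{[-\epsilon N,\epsilon N]}|H_n|$. Apply the maximum principle to $H_n(u)e^{\pm\mathrm i\sigma_1u}$ on the upper and lower halves of the square. We obtain
$$|H_n(u)|\le K_ne^{\sigma_1|\operatorname{Im}u|}\quad\text{on the square.}\tag{A15}$$

We claim that $K_n$ is bounded. Suppose instead that $K_n=|H_n(t_n)|\to\infty$ along a subsequence, with $t_n\ge0$. By (A14), $t_n=o(N)$. By (A15) and Montel's theorem, a further subsequence of $H_n(t_n+\cdot)/K_n$ converges to an entire function $H$ with
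$$|H(0)|=1,\qquad|H(u)|\le e^{\sigma_1|\operatorname{Im}u|}.$$
By (A11), the values $H_n(\xi_j)$ are bounded uniformly in $j$ and $n$. So $H$ has a zero in every interval $[s,s+2]$ with $s\ge j_0$. It thus has at least $r/3-C$ zeros in the disc of radius $r$. Jensen's formula gives
$$r/3-O(\log r)\le2\sigma_1r/\pi<r/\pi,$$
which is false for large $r$. This proves the claim.

**(iii) Conclusion.** By (A15), the $P_n$ are uniformly bounded on each circle about the origin that avoids the zeros of $\operatorname{sinc}(\eta u)$. They are therefore locally bounded, and a subsequence converges. For each $\eta$, passing to the limit in (A15) gives (A10). $\square$

**Proposition 1.** *In Case I let $\sigma=\kappa$. In Case II assume $m/N\to0$ and let $\sigma>0$ be arbitrary. For every $\epsilon>0$,*
$$\Pr\Big\{\inf_P\mathcal L_n(P)<\inf_{F\in\mathcal E_\sigma}\mathcal L(F)-\epsilon\Big\}\to0.$$
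*The same holds when the infima are restricted by $P(0)=1$ and $F(0)=1$.*

*Proof.* Suppose the probability stays above a positive number along a subsequence. Choose $\eta_0$ in Lemma 3 so that (A4) and (A5) fail with less than half that probability. Weak convergence is metrizable. So for each large $n$ in the subsequence we can pick one outcome in the displayed event such that the bounds of Lemma 3 hold, and the limits in Lemma 2 hold along the chosen outcomes.

Let $P_n$ be polynomials witnessing the event. Then
$$\sum_kp_kP_n(u_k)^2\le2\mathcal L_n(P_n)+2\|c\|^2/(nh)\le C.$$
Pass to a subsequence with limit $F$ as in Lemma 4. Multiply the nonnegative summands of $\mathcal L_n(P_n)$ by $\chi(\tilde u_k)$, where $0\le\chi\le1$ is continuous with compact support, and drop $k=0,1$. By (A2) and Lemma 2, the resulting sum converges to
$$\int\chi F^2d\nu_f+\int\chi(1-F)^2d\nu_c.$$
Letting $\chi\uparrow1$ gives $\mathcal L(F)\le\liminf\mathcal L_n(P_n)$. In particular $\int_1^\infty F^2u^{-1/2}du<\infty$.

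Put $r=\sigma/(\sigma+6\eta)$ and $F_\eta(u)=F(ru)\operatorname{sinc}^4(\eta ru)$. By (A10) and the Paley–Wiener theorem, $F_\eta\in\mathcal E_\sigma$. Also $F_\eta(0)=F(0)$. As $\eta\to0$, $F_\eta\to F$ locally uniformly. For large $T$ and small $\eta$,
$$\int_T^\infty F_\eta^2\,d\nu_f\le C\int_{T/2}^\infty F^2u^{-1/2}du.$$
Hence $F_\eta\to F$ in $L^2(\nu_f)$. So $\mathcal L(F)$ is at least the relevant infimum over $\mathcal E_\sigma$, a contradiction. $\square$

### A.4 Attaining the bound

Call a function $F$ *attainable* if there are nonrandom even real polynomials $P_n$, of degree at most $2m$ for large $n$, such that

- $P_n(0)=F(0)$ and $P_n\to F$ locally uniformly on $\mathbb R$;
- $P_n(u_0)=0$, and $|P_n(u_k)|\le C/(1+\tilde u_k^2)$ for $k\ge2$.

The attainable functions form a linear space. By (A2) and Lemma 2, such polynomials satisfy $\mathcal L_n(P_n)\to_p\mathcal L(F)$.

**Proposition 2.** *In Case I let $\sigma=\kappa$. In Case II assume $m/\sqrt\lambda\to\infty$ and let $\sigma>0$ be arbitrary. Every $F\in\mathcal E_\sigma$ is a limit in $L^2(\nu_f)$ of attainable functions with the same value at zero.*

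*Proof.* **(i) Reduction to cosines.** We show below that, for each compact $I\subset(0,\sigma)$ and all small $\gamma>0$, the functions
$$\cos(su)\operatorname{sinc}^4(\gamma u),\qquad s\in I,\tag{A16}$$
are attainable. This suffices, by three successive approximations. Approximate $\varphi$ in $L^2$ by a function supported in such an $I$ and having the same integral. Multiply the resulting $F$ by $\operatorname{sinc}^4(\gamma u)$ with $\gamma$ small. Finally, move the mass of $\varphi$ in each cell of a fine partition of $I$ to one point of that cell. The last two steps converge in $L^2(\nu_f)$ by dominated convergence, and all three preserve the value at zero.

**(ii) Damping.** Suppose $B\to\infty$ with $B\le u_0$. Suppose also that even polynomials $T_n$ satisfy $T_n(0)=1$, converge locally uniformly to $\cos(su)$, vanish at all nodes above $B$, and obey
$$|T_n(u)|\le C(1+u)^2\exp\{o(1)u^2/B\}\quad\text{uniformly on }[0,B].\tag{A17}$$
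With $l=\lfloor\gamma B/2\rfloor$, put
$$U_n(u)=\Big(1-\frac{u^2}{B^2}\Big)^{l+1}\left[\frac{\sin\{(2l+1)\arcsin(u/B)\}}{(2l+1)u/B}\right]^4.$$
This is a polynomial of degree $5l+1$ in $u^2$. It equals $1$ at zero and converges locally uniformly to $\operatorname{sinc}^4(\gamma u)$. On $[0,B]$,
$$0\le U_n(u)\le C(1-u^2/u_0^2)(1+u)^{-4}e^{-\gamma u^2/(3B)}.$$
By (A1) and (A17), $T_nU_n$ shows that (A16) is attainable, provided its degree in $u^2$ is at most $m$.

In Case II, take $B=u_0=\sqrt\lambda$ and $T_n(u)=\cos\{2\lfloor sB/2\rfloor\arcsin(u/B)\}$. The degree is $O(\sqrt\lambda)=o(m)$, which settles this case.

**(iii) Construction in Case I.** We place roots at quantiles, a standard way of discretizing a potential (see Saff and Totik, 1997). Write $s=\kappa\alpha^3$, $b=\beta/\alpha^2$ and $B=bm$. Let $b_j\in(0,B]$ be the solutions of
$$\int_0^{b_j}\rho_\alpha(t/m)\,dt=j-\tfrac12,\qquad j=1,2,\dots$$
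Put $T_n=Q_1Q_2$, where
$$Q_1(u)=\prod_j\Big(1-\frac{u^2}{b_j^2}\Big),\qquad Q_2(u)=\prod_{k\ge1:\,u_k>B}\Big(1-\frac{u^2}{u_k^2}\Big).$$
By (A7) and (A8), $T_nU_n$ has degree $\{\alpha+\frac52\gamma b+o(1)\}m$ in $u^2$. For small $\gamma$, depending only on $I$, this is eventually below $m$.

By (A8), $b_j\to(j-\frac12)\pi/s$ for each $j$. Also $b_j\ge(j-\frac12)/\sup\rho_\alpha$. So $Q_1(u)\to\cos(su)$ locally uniformly. Since $\sum_{u_k>B}u_k^{-2}=O(1/m)$, we have $Q_2\to1$ locally uniformly.

It remains to prove (A17). Let $u=mw$ with $0\le w\le b$. By (A7), for each integer $i\ge1$,
$$\frac1m\sum_{w_k>b}w_k^{-2i}\to\int_b^\infty t^{-2i}\rho_\infty(t)\,dt=\frac{b^{-2i-1/2}}{4i+1}.$$
Expand $\log Q_2$ in powers of $w^2$. All terms are nonpositive, so keeping finitely many gives an upper bound. Since $\sum_i1/\{i(4i+1)\}<\infty$, the omitted part of the limiting series is an arbitrarily small multiple of $w^2$. Thus, uniformly in $w$,
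$$\log Q_2(u)\le m\int_b^\infty\log(1-w^2/t^2)\,\rho_\alpha(t)\,dt+o(1)\,mw^2.\tag{A18}$$

For $Q_1$, put $\zeta=u+\mathrm i$ and $\phi(t)=\log|1-\zeta^2/t^2|$. The roots are real, so $\log|Q_1(u)|\le\sum_j\phi(b_j)$. The discrepancy
$$\vartheta(t)=\#\{j:b_j\le t\}-\int_0^{\min(t,B)}\rho_\alpha(r/m)\,dr$$
satisfies $|\vartheta(t)|\le\min(\frac12,Ct)$. Integration by parts gives
$$\sum_j\phi(b_j)-\int_0^B\phi(t)\rho_\alpha(t/m)\,dt=-\int_0^\infty\vartheta\phi'\,dt.$$
On $(0,1]$ we have $|\phi'|\le2+2/t$, so this range contributes $O(1)$.

The function $e^{2\phi}$ is a convex quadratic in $t^{-2}$, so $\phi$ first decreases and then increases, or is monotone. Moreover $\phi(1)\le2\log(2+u)$, $\phi(\infty)=0$, and $\phi(t)\ge\log|1-\zeta/t|\ge-\log|\zeta|$. The variation of $\phi$ on $[1,\infty)$ is thus at most $4\log(2+u)$. This range contributes at most $2\log(2+u)$.

Replacing $\zeta$ by $u$ in $\int_0^B\phi(t)\rho_\alpha(t/m)\,dt$ changes it by at most
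$$\tfrac12\sup\rho_\alpha\int_{\mathbb R}\log(1+t^{-2})\,dt=\pi\sup\rho_\alpha.$$
Combining these bounds with (A18) gives
$$\log|T_n(u)|\le mG_\alpha(w)+2\log(2+u)+C+o(1)u^2/m.$$
Since $G_\alpha=0$ on $[0,b]$, this is (A17). $\square$

### A.5 Proofs of the theorems

In Case I, Propositions 1 and 2 give
$$\inf_P\mathcal L_n(P)\to_p\inf_{F\in\mathcal E_\kappa}\mathcal L(F),\tag{A19}$$
with or without the restrictions $P(0)=F(0)=1$. A diagonal choice in Proposition 2 gives nonrandom polynomials that attain the limit.

**Proof of Theorem 1.** Here $h\to\infty$, so (A19) yields
$$\frac{m^{3/2}}n\mathbb M_{n,m}\to_p\frac\Omega{2\pi^2}\inf\Big\{\int_0^\infty F^2u^{-1/2}du:\ F\in\mathcal E_\kappa,\ F(0)=1\Big\}.$$
Write $F(u)=\int_{-1}^1\phi(t)e^{\mathrm i\kappa tu}dt$, with $\phi$ even and $\int\phi=1$. The Fourier transform of $|u|^{-1/2}$ is $\sqrt{2\pi}\,|t|^{-1/2}$, so
$$\int_0^\infty F^2u^{-1/2}du=\sqrt{\frac\pi{2\kappa}}\iint\frac{\phi(s)\phi(t)}{|s-t|^{1/2}}\,ds\,dt.$$
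We use the classical identity (Pólya and Szegő, 1931)
$$\int_{-1}^1|s-t|^{-1/2}(1-t^2)^{-1/4}dt=\pi\sqrt2\qquad(|s|<1).$$
The function $\phi_*=(\Lambda/\pi)(1-t^2)^{-1/4}$ is square integrable and has integral one. By the identity, its potential equals $\sqrt2\Lambda$ throughout $(-1,1)$. So it is orthogonal to $\phi-\phi_*$ in the nonnegative quadratic form above, and is the minimizer.

The infimum is therefore $\Lambda\sqrt{\pi/\kappa}=\Lambda^2\sqrt{3\pi/2}$, which gives $C_*$.

For every $g\in\mathcal K_m$, least squares gives
$$\|\tilde f^{(m)}-f\|\le\|g-x\|+\|c\|\le\|g-f\|+2\|c\|.$$
Since $\|c\|^2/n=O_p(1)=o_p(nm^{-3/2})$, the regression has the same limit. $\square$

**Proof of (1).** Apply Lemma 2 with $h=(\lambda/m)^{1/4}$. The bHP residual vanishes on $v_0$ and $v_1$, and multiplies $v_k'x$ by $(1+\tilde u_k^2/m)^{-m}$ for $k\ge2$. As a function of $\tilde u_k=u$, this factor is at most $(1+u^2)^{-1}$ and converges locally uniformly to $e^{-u^2}$. By (A2),
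$$h^{-1}\mathbb M_n(\hat f^{(m)})\to_p\frac\Omega{2\pi}\int_0^\infty e^{-2u^2}u^{-1/2}du=\frac{\Omega\,\Gamma(5/4)}{2^{1/4}\pi}.\qquad\square$$

**Proof of Theorem 3.** Here $h\to h_0=1/(\pi\tau^{3/2})$, and $h_0\mathcal L(F)=R(F(\cdot/h_0^2))$. This change of variable maps $\mathcal E_\kappa$ onto $\mathcal E_\sigma$ with $\sigma=\kappa\pi^2\tau^3$. Apply (A19). $\square$

**Proof of Theorem 2.** In Case II, $\mathcal L=R$.

(a) Taking $\hat f=x$ shows that $\mathbb M^+_{n,m}\le\gamma_0+o_p(1)$. By Proposition 1, it suffices to prove that $R^+(\sigma)\to\gamma_0$ as $\sigma\to0$.

Let $F\in\mathcal E_\sigma$ satisfy $R(F)\le R(0)=\gamma_0$, and put $H(u)=F(u/\sigma)$. By (A3), $\int_{\sigma/4}^\infty H^2u^{-1/2}du\le C\sqrt\sigma$. The function $H\operatorname{sinc}$ belongs to $\mathcal E_2$, so its supremum is at most a constant times its $L^2$ norm. Since $\operatorname{sinc}^2u\le u^{-1/2}$,
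$$\sup_{[0,1]}H^2\le C\int_0^\infty H^2u^{-1/2}du\le C\sqrt\sigma\Big(1+\sup_{[0,1]}H^2\Big).$$
Thus $F^2=O(\sqrt\sigma)$ on $[0,1/\sigma]$, uniformly over such $F$. Hence $R(F)\ge\pi^{-1}\int_0^\pi(1-F)^2s_c\,d\theta\ge\gamma_0-o(1)$.

(b) The measure $\nu_f$ is supported in $[1/4,\infty)$. So $W$ can be approximated in $L^2(\nu_f)$ by smooth, even, compactly supported functions equal to $1$ at zero. Truncate and renormalize their cosine transforms. For each $\epsilon>0$ this gives a $\sigma$ and an $F\in\mathcal E_\sigma$ with $F(0)=1$ and $R(F)<R_W+\epsilon$.

Every subsequence has a further subsequence along which $\lambda/n^{4/3}$ either diverges or is bounded. In the first case, apply Theorem 3 with $\tau$ large. In the second, $m/\sqrt\lambda\to\infty$ and Proposition 2 applies. In both cases nonrandom weights give a limiting error in $[R_W,R_W+2\epsilon]$. A diagonal choice completes the proof. $\square$

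**Proof of Theorem 4.** Put $q=(s_z+\delta^2)/s_c$. Then
$$W(y)=\frac1{1+qy}=\int_0^\infty\frac{d\Pi(t)}{y^2+t^2},\qquad d\Pi(t)=\frac{2qt^2\,dt}{\pi(1+q^2t^2)}.$$
We use the variable $s=\sqrt{y^2-1/16}$, a classical device for approximation on two half-lines; compare Eremenko and Yuditskii (2007).

*Upper bound.* Let $T(y)=\cos(\sigma s)$, an even entire function of $y$ of type $\sigma$. On the real line, $|T(y)|\le\cosh(\sigma/4)\le T(\mathrm it)$ for all $t>0$. So
$$F_t(y)=\frac{1-T(y)/T(\mathrm it)}{y^2+t^2}$$
belongs to $\mathcal E_\sigma$ and has $L^2$ norm $O(t^{-3/2})$. Hence $F=\int F_t\,d\Pi(t)$ belongs to $\mathcal E_\sigma$.

For $y\ge1/4$ we have $|T(y)|\le1$, and so $|F-W|\le W/\cosh(\sigma/4)$. Applying (2) to $F$ and to the zero function gives the upper bound in (3).

*Lower bound.* Let $F\in\mathcal E_\sigma$. As a function of $s$, $F$ is entire of type at most $\sigma$ and bounded on $\mathbb R$. So $F\operatorname{sinc}^2s$ is integrable, and its Fourier transform vanishes at $\sigma+2$. With $r=\sqrt{t^2+1/16}$, the residue theorem gives
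$$\int_{\mathbb R}(W-F)\cos\{(\sigma+2)s\}\operatorname{sinc}^2s\,ds=\pi\int_0^\infty\frac{e^{-(\sigma+2)r}}r\Big(\frac{\sinh r}r\Big)^2d\Pi(t).$$
Restrict the right side to $t\le\sigma^{-1/2}$ and use $r\le\frac14+2t^2$. It is then at least $C^{-1}\sigma^{-3/2}e^{-\sigma/4}$.

By (A3), $y\,|d\theta|\ge\frac12(1+s)^{-1/2}ds$ for $s>0$. The Cauchy–Schwarz inequality and (2) therefore bound the square of the left side by $C\{R(F)-R_W\}$. This proves (3).

By (3), with $\sigma=2\pi^2\tau^3/(3\Lambda^2)$,
$$-\log\{R^+(\sigma)-R_W\}\sim\frac{\pi^2\tau^3}{3\Lambda^2}\qquad(\tau\to\infty).$$
Since $\mathbb M^+_{n,m}$ is nonincreasing in $m$, Theorem 3 gives the claim about $m_n(\varepsilon)$. $\square$
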